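# Minimal penalties for arbitrary families of regularization operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Penalized selection among regularization operators $R_k$ calls for a penalty that exceeds the propagated noise $\|R_k\varepsilon\|^2$ for all $k$ at once. For Gaussian noise and any finite family of operators, we describe all the penalties that do so with probability $0.99$, up to a universal factor in their excess over the variance. No ordering or commutation is assumed. This gives a deterministic description of the one-sided supremum of any finite family of centered Gaussian quadratic forms. With a rescaled excess, the same penalties are valid for every noise satisfying the Hanson–Wright inequality. The proof rests on a converse to Kraft's inequality, with a sharp constant, which holds for any finite family of integrable random variables. We also show that weighted union bounds, even combined with chaining and matrix monotonicity, can overestimate the excess by a factor of order $\log n$. The results are applied to Tikhonov and projection estimators for an injective finite-dimensional operator.

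**Introduction**

Let $x_0$ be an unknown element of a Hilbert space $X$, seen only through the measurements

$$y(t_i)=Tx_0(t_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where $T$ is a known linear operator and the errors have variance $\sigma^2$. When $T$ has no stable inverse, one computes several linear reconstructions $\hat x_k=R_k\mathbf y$ from $\mathbf y=(y(t_i))_i$ and chooses among them by minimizing a penalized criterion. In the usual analysis, the task of the penalty is to dominate the noise that each operator lets through:

$$\|R_k\varepsilon\|^2\le \operatorname{pen}(k)\qquad\text{for all }k. \tag{2}$$

Loubes and Ludeña [18], following the approach of [5], proposed a calibration meant for any family of operators. Their penalty is proportional to the trace of $R_k^*R_k$ plus its spectral radius, with weights subject to a summability condition of Kraft type. This is a sufficient condition, obtained from a union bound. It leaves open how large a penalty must be, and whether the weights are needed or are only a device of the proof.

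Lower bounds on penalties are known for particular families. Birgé and Massart [9] obtained them for small collections of models and for variable selection. The risk hull method [11, 13] calibrates the excess over the variance for ordered spectral filters. We refer to [4] for a survey.

For a general family, (2) is a question about the supremum of a chaos of order two. For Gaussian noise, the case of rank one reduces to the majorizing measure theorem [21]. Two-sided deviations of diagonal forms are described by [22]. For non-commuting matrices, chaining gives upper bounds [15] that are not sharp in general, see [23, Section 15.1]. Recent progress includes a Sudakov minoration in operator norm [8] and a proof [7] of the moment bound conjectured in [2]. These results do not determine the supremum itself. They also concern decoupled or two-sided suprema, whereas (2) is one-sided, and the two can differ by a factor of order $\sqrt n$ (Example 1.1). To our knowledge, no matching bounds were available for (2).

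The aim of this article is to provide them. All families are finite, and no constant depends on their size or on $n$. We prove three results.

- **Weights are necessary for every noise.** If a penalty dominates integrable statistics $Z_k$ in the sense that $\mathbb E\max_k(Z_k-\operatorname{pen}(k))\le0$, then it exceeds $\mathbb EZ_k$ by an integral of local Kraft weights (Theorem 2.1).
- **For Gaussian noise the penalties can be described completely.** Those satisfying (2) with probability $0.99$ are given by a deterministic formula, up to a universal factor in their excess over the variance (Theorem 2.2).
- **The formula needs a new term.** Penalties built linearly from union bounds can lose a factor of order $\log n$ in the excess (Theorem 2.4).

The sufficiency part of Theorem 2.2 holds under the Hanson–Wright inequality. It does not cover the Bernstein moment condition of [18], under which we only have Theorem 2.1. We prove that suitable weights exist, but give no algorithm for finding them.

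The article has four sections. Section 1 fixes the framework and Section 2 contains the main results. Section 3 applies them to Tikhonov and projection estimators. Section 4 proves the three lemmas on which the lower bounds rest.

## 1. Model description and assumptions

Write $\varepsilon=\sigma\xi$, where $\mathbb E\xi=0$ and $\mathbb E\xi\xi^t=I$. Let $\mathcal K$ be a finite set, let $R_k:\mathbb R^n\to X$, $k\in\mathcal K$, be linear, and put $A_k=R_k^*R_k$.

For a symmetric matrix $S$, we denote by $\|S\|_1$, $\|S\|_2$ and $\rho(S)$ the nuclear norm, the Hilbert–Schmidt norm and the spectral radius. We write $S\preceq S'$ if $S'-S$ is positive semidefinite, and we set

$$q_S(v)=v^tSv-\operatorname{Tr}S,\qquad \tau(S,L)=\|S\|_2\sqrt L+\rho(S)L .$$

The letter $g$ denotes a standard Gaussian vector. The letters $C,c$ denote positive universal constants, which may change from line to line. Two assumptions on the noise will be used.

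**GN Gaussian noise**

The vector $\xi$ is standard Gaussian.

**HW Hanson–Wright condition**

There is $\kappa\ge1$ such that, for every symmetric $S$ and every $L\ge1$,

$$P\big(|q_S(\xi)|>\kappa\,\tau(S,L)\big)\le2e^{-L}. \tag{3}$$

Assumption **GN** implies **HW** with $\kappa=2$, by the Laplace transform bound used in [16]. Assumption **HW** also holds for independent sub-Gaussian errors [20] and for dependent errors with the convex concentration property [1].

We call a penalty *valid* if, under **GN**, the event (2) has probability at least $0.99$. We write

$$\operatorname{pen}(k)=\sigma^2\big(\operatorname{Tr}A_k+\Delta_k\big)$$

and call $\Delta_k$ the *excess*. Then (2) says that $q_{A_k}(\xi)\le\Delta_k$ for all $k$. Some fixed high level of probability is needed here: for a single operator of rank one, (2) holds with probability $0.68$ with no excess at all.

**Example 1.1.** *Let $A_w=I-ww^t$, where $w$ ranges over a $1/2$-net of the unit sphere. Then $q_{A_w}(g)=\|g\|^2-n+1-\langle w,g\rangle^2$, so an excess of order $\sqrt n$ is valid. However, $\max_w|q_{A_w}(g)|$ is of order $n$. Bounds on two-sided deviations therefore cannot identify the valid penalties.*

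The penalties will be described by two deterministic objects.

A *Kraft system* is a finite or countable family $(S_i,L_i)$ of symmetric matrices and weights $L_i\ge1$, with $\sum_ie^{-L_i}\le1$.

A *Kraft set* is a convex set of the form

$$V=\{v\in\mathbb R^n:\ \langle w_i,v\rangle^2\le L_i'\ \text{ for all } i\},$$

where the $w_i$ are unit vectors, $L_i'\ge1$ and $\sum_ie^{-L'_i}\le1$.

A *calibration* $\mathcal S$ consists of a Kraft system and a Kraft set. It assigns to each symmetric matrix $A$ the complexity

$$\Delta_{\mathcal S}(A)=\inf\Big\{\sum_i|c_i|\,\tau(S_i,L_i)+\|B\|_1+\sup_{v\in V}v^tBv\ :\ A=\sum_ic_iS_i+B\Big\}. \tag{4}$$

The series of matrices converges absolutely whenever the first term is finite. The function $\Delta_{\mathcal S}$ is nonnegative and positively homogeneous. It need not be even, because the last term carries no absolute value.

For $L\ge1$ and $u\ge0$ we have $\tau(S,L+u)\le(1+u)\tau(S,L)$. Hence (3) and a union bound give, for every Kraft system,

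$$P\big(|q_{S_i}(\xi)|\le\kappa(1+u)\,\tau(S_i,L_i)\ \text{ for all } i\big)\ge1-2e^{-u}. \tag{5}$$

## 2. Minimal penalties for regularized estimators

Our first result makes no assumption on the noise and does not use linearity. For real random variables $Z_k$, $k\in\mathcal K$, and a probability vector $\mu$ on $\mathcal K$, define

$$h_k(\mu,s)=-\log\sum_{l\in\mathcal K}\mu_l\,\big|\mathbb E e^{is(Z_k-Z_l)}\big|\ \in[0,\infty]. \tag{6}$$

This is a local version of the Kraft weight $\log(1/\mu_k)$. Candidates whose fluctuations agree at resolution $1/s$ pool their masses.

**Theorem 2.1.** *Let $Z_k$, $k\in\mathcal K$, be integrable, and assume that $\mathbb E\max_k(Z_k-\operatorname{pen}(k))\le0$. Then there is a probability vector $\mu$ such that*

$$\operatorname{pen}(k)\ \ge\ \mathbb EZ_k+\frac1\pi\int_0^\infty h_k(\mu,s)\,\frac{ds}{s^2}\qquad\text{for all }k\in\mathcal K .$$

*The constant $1/\pi$ cannot be increased.*

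The hypothesis is the risk hull property of [11]. If the expectation is only bounded by a number $\Sigma$, as in [18], the theorem applies to $\operatorname{pen}+\Sigma$. For a Gaussian process the conclusion is a bound of majorizing measure type. Other integrals over scales describing Gaussian suprema appear in [17, 19].

*Proof.* Apply Lemma 4.1 to the variables $Z_k-\operatorname{pen}(k)$. This shift does not change (6). With $Y_k$ as in that lemma, Jensen's inequality gives

$$-a^{-1}\log\mathbb Ee^{-aY_k}\le\mathbb EY_k\le\operatorname{pen}(k)-\mathbb EZ_k .$$

Let $a\to0$ along a sequence for which the vectors $\mu$ converge. Fatou's lemma gives the inequality.

For sharpness, take $Z_k=-g_k^2$, $k\le N$, and $\operatorname{pen}=0$, so that $\operatorname{pen}(k)-\mathbb EZ_k=1$. Any $\mu$ has a coordinate $\mu_k\le1/N$, and for this $k$

$$h_k(\mu,s)\ge-\log\big(N^{-1}+(1-N^{-1})(1+4s^2)^{-1/2}\big).$$

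As $N\to\infty$, the right side increases to $\frac12\log(1+4s^2)$. The integral of this function against $s^{-2}ds$ equals $\pi$. □

We now state the main result.

**Theorem 2.2.** *(i) Assume* **HW**. *For every calibration $\mathcal S$ and every $u\ge0$, with probability at least $1-4e^{-u}$,*

$$q_A(\xi)\le3\kappa(1+u)\,\Delta_{\mathcal S}(A)\qquad\text{for all symmetric }A .$$

*(ii) Let $A_k$, $k\in\mathcal K$, be any symmetric matrices and let $\Delta_k$ be real numbers such that*

$$P\big(q_{A_k}(g)\le\Delta_k\ \text{ for all }k\big)\ge0.99 .$$

*Then there is a calibration $\mathcal S$ with $\Delta_{\mathcal S}(A_k)\le C\Delta_k$ for all $k$.*

Thus $\sigma^2(\operatorname{Tr}A_k+C\Delta_{\mathcal S}(A_k))$ is a valid penalty for every $\mathcal S$. Conversely, every valid penalty is at least $\sigma^2(\operatorname{Tr}A_k+c\Delta_{\mathcal S}(A_k))$ for some $\mathcal S$. The coefficient of the trace is exactly one in both statements.

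*Proof.* (i) Apply (5) to the system $(S_i,L_i)$ and to the system $(w_iw_i^t,L_i')$. Both events hold with probability at least $1-4e^{-u}$. On the second event,

$$\langle w_i,\xi\rangle^2\le1+2\kappa(1+u)L'_i\le3\kappa(1+u)L'_i,$$

so that $\xi\in\sqrt{3\kappa(1+u)}\,V$. For any decomposition in (4), we then have

$$q_A(\xi)=\sum_ic_iq_{S_i}(\xi)+\xi^tB\xi-\operatorname{Tr}B\le3\kappa(1+u)\Big(\sum_i|c_i|\tau(S_i,L_i)+\sup_{v\in V}v^tBv+\|B\|_1\Big).$$

Only (3) was used, and not the first two moments of $\xi$.

(ii) Let $Z=q_A(g)$ and $\varsigma^2=\mathbb EZ^2=2\|A\|_2^2$. We have $\mathbb EZ^4=3\varsigma^4+48\operatorname{Tr}A^4\le15\varsigma^4$. Hölder's inequality then gives

$$\mathbb EZ_+=\tfrac12\mathbb E|Z|\ge\frac{\varsigma}{2\sqrt{15}}.$$

If $P(Z>\Delta)\le0.01$, the Cauchy–Schwarz inequality gives $\mathbb EZ_+\le\Delta_++\varsigma/10$. Together these yield $\varsigma\le35\Delta_+$.

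Consequently $\Delta_k>0$ whenever $A_k\ne0$. Indices with $A_k=0$ have $\Delta_k\ge0$ and may be discarded. Replacing $A_k$ by $A_k/\Delta_k$, we may assume that the variables $Z_k=q_{A_k}(g)$ satisfy

$$P(\max_kZ_k\le1)\ge0.99,\qquad \mathbb EZ_k^2\le35^2,\qquad\|A_k\|_2\le25 .$$

By Chebyshev's inequality, $P(Z_k\ge-50)\ge0.51$. So $Y_k=\max_lZ_l-Z_k$ is at most $51$ with probability at least $1/2$, and $\mathbb Ee^{-Y_k}\ge e^{-52}$. Lemma 4.1 with $a=1$ provides a probability vector $\mu$ such that

$$\int_0^\infty h_k(\mu,s)\,\frac{ds}{1+s^2}\le52\pi\qquad\text{for all }k. \tag{7}$$

Lemma 4.2 now gives a Kraft system and sets of indices $I_k$ such that

$$A_k=\sum_{i\in I_k}S_i+B_k,\qquad\sum_{i\in I_k}\tau(S_i,L_i)\le C,\qquad\|B_k\|_1\le C. \tag{8}$$

Use (5) with $\kappa=2$ and $u=\log200$. With probability at least $0.98$, we have for all $k$

$$g^tB_kg=Z_k-\sum_{i\in I_k}q_{S_i}(g)+\operatorname{Tr}B_k\le C .$$

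Lemma 4.3, applied to the matrices $B_k/C$, gives a Kraft set $V$ with $\sup_{v\in V}v^tB_kv\le C$ for all $k$. Together with (8), this proves that $\Delta_{\mathcal S}(A_k)\le C$. □

**Corollary 2.3.** *For symmetric matrices $A_k$, $k\in\mathcal K$, and any $k_0\in\mathcal K$, put $\Delta^*=\inf_{\mathcal S}\max_k\Delta_{\mathcal S}(A_k-A_{k_0})$. Then*

$$c\,\Delta^*\le\mathbb E\max_k\big(g^tA_kg-\operatorname{Tr}A_k\big)\le C\Delta^* .$$

*Moreover, under* **HW**,

$$\mathbb E\max_k\big(\xi^tA_k\xi-\operatorname{Tr}A_k\big)\le C\kappa\;\mathbb E\max_k\big(g^tA_kg-\operatorname{Tr}A_k\big).$$

*Proof.* Subtracting $A_{k_0}$ from every matrix leaves the expectations unchanged and makes the maxima nonnegative. Let $U$ be the Gaussian expectation. By Markov's inequality, Theorem 2.2(ii) applies with $\Delta_k=100U$, and so $\Delta^*\le CU$. Integrating the tail bound of Theorem 2.2(i) gives $\mathbb E\max_kq_{A_k}(\xi)\le C\kappa\Delta^*$. This includes the case $\xi=g$. □

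The second inequality is a quadratic analogue of Talagrand's sub-Gaussian comparison theorem [21, 24]. Two-sided suprema are the special case of families that are closed under $A\mapsto-A$.

It is natural to ask whether the set $V$ can be dispensed with. Call a penalty *linear* if there are a Kraft system and coefficients $c_{ki}\ge0$, with $\sum_ic_{ki}\tau(S_i,L_i)<\infty$, such that

$$A_k\preceq\sum_ic_{ki}S_i,\qquad\operatorname{pen}(k)\ge\sigma^2\sum_ic_{ki}\big(\operatorname{Tr}S_i+\tau(S_i,L_i)\big).$$

The choice $S_k=A_k$ gives the weighted union bound. It covers penalties based on the trace and the spectral radius, since $\tau(A,L)\le\frac12\operatorname{Tr}A+\frac32\rho(A)L$ for $A\succeq0$. Taking for the $S_i$ the increments along a tree gives chaining. The order relation also allows each operator to be replaced by a larger one.

**Theorem 2.4.** *For every $n=25^p$, $p\ge1$, there is a finite family of operators on $\mathbb R^n$ for which the constant excess $C\sqrt n$ is valid, while every linear penalty satisfies $\max_k\Delta_k\ge c\sqrt n\log n$.*

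The construction adapts the idea behind the lower bound in [3] for the Grothendieck constant of the complete graph.

*Proof.* Let $m=5^p=\sqrt n$. Let $G$ be an $m\times p$ matrix whose rows are unit vectors forming a $1/2$-net of the unit sphere of $\mathbb R^p$, with repetitions allowed. Then $\|\beta\|\le2\|G\beta\|_\infty$ for all $\beta\in\mathbb R^p$. Put $G^+=(G^tG)^{-1}G^t$ and

$$B=\tfrac18(G^+)^tG^+-(I-GG^+),\qquad\Gamma=GG^t .$$

Write $z\in\mathbb R^m$ as $G\beta+z'$ with $\beta=G^+z$. Then $\|\beta\|\le2\|z\|_\infty+2\|z'\|$, and therefore

$$z^tBz=\tfrac18\|\beta\|^2-\|z'\|^2\le\|z\|_\infty^2. \tag{9}$$

We also have $B\succeq-I$ and $\operatorname{Tr}(B\Gamma)=p/8$. Since $G^+$ has norm at most $2$, we have $-m\le\operatorname{Tr}B\le p/2$.

Split $\mathbb R^n$ into $m$ blocks of length $m$. For $\omega\in\{-1,1\}^n$, let $F_\omega$ be the $n\times m$ matrix whose $a$-th column equals $\omega/\sqrt m$ on the $a$-th block and zero elsewhere. Its columns are orthonormal. Define

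$$A_\omega=I+F_\omega BF_\omega^t\succeq0,\qquad R_\omega=A_\omega^{1/2}.$$

Let $g^{(a)}$ be the blocks of $g$. By (9), for all $\omega$,

$$q_{A_\omega}(g)\le\|g\|^2-n+\max_a\|g^{(a)}\|^2+m .$$

The right side is at most $Cm$ with probability at least $0.99$. This proves the first claim.

Now fix a linear penalty. Put $H_\omega=mF_\omega\Gamma F_\omega^t-I$. Then $H_\omega\succeq-I$, $\operatorname{Tr}H_\omega=0$, and

$$\operatorname{Tr}(A_\omega H_\omega)=mp/8-\operatorname{Tr}B\ge mp/40 .$$

Let $\tilde\Gamma$ be the $n\times n$ matrix whose entries on block $(a,b)$ all equal $\Gamma_{ab}$. It is positive semidefinite with unit diagonal. Hence the entrywise product $S\circ\tilde\Gamma$ satisfies $\tau(S\circ\tilde\Gamma,L)\le\tau(S,L)$. Moreover,

$$\operatorname{Tr}(SH_\omega)=q_{S\circ\tilde\Gamma}(\omega).$$

A uniformly distributed $\omega$ satisfies **HW** with a universal constant $\kappa_0$. By (5) with $u=1$, there is therefore an $\omega$ with $\operatorname{Tr}(S_iH_\omega)\le2\kappa_0\tau(S_i,L_i)$ for all $i$. The matrix $W=I+H_\omega/(2\kappa_0)$ is positive semidefinite, so

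$$\frac{\operatorname{pen}(\omega)}{\sigma^2}\ge\sum_ic_{\omega i}\operatorname{Tr}(S_iW)\ge\operatorname{Tr}(A_\omega W)\ge\operatorname{Tr}A_\omega+\frac{mp}{80\kappa_0}.$$

Since $mp$ is a constant multiple of $\sqrt n\log n$, the proof is complete. □

## 3. Applications to usual regularization operators

In this section $X=\mathbb R^d$, and $T$ denotes the $n\times d$ matrix of the map $x\mapsto(Tx(t_i))_i$. We assume that it is injective and put $T^+=(T^tT)^{-1}T^t$. Nothing else is assumed about its singular values or about the design.

### 3.1. Tikhonov regularization

Let $R_k=(T^tT+\Lambda_k)^{-1}T^t$, where the $\Lambda_k$ are arbitrary positive semidefinite matrices. They need not commute with each other or with $T^tT$. The risk $r_k=\mathbb E\|\hat x_k-x_0\|^2$ does not depend on the law of $\xi$. Let $k^*$ minimize it, and let $\hat k$ minimize

$$U_k=\|R_k\mathbf y\|^2-2\langle R_k\mathbf y,T^+\mathbf y\rangle+2\sigma^2\operatorname{Tr}(R_k^tT^+).$$

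This is an unbiased estimate of $r_k-\|x_0\|^2$. The rule suffers when a loss exceeds its mean, or when a candidate looks better than it is. These two effects are measured by the centered variables

$$f_k=\|\hat x_k-x_0\|^2-r_k,\qquad f'_k=(U_{k^*}-U_k)+(r_k-r_{k^*}).$$

The next result shows that it suffices to control their upper deviations under Gaussian noise.

**Proposition 3.1.** *Fix $x_0$ and $\eta\ge0$. Suppose that under* **GN**, *with probability at least $0.999$, we have $\max(f_k,f'_k)\le\eta r_k$ for all $k$. Then under* **HW**, *for every $u\ge0$ such that $\delta:=C\kappa(1+u)\eta<1$, with probability at least $1-4e^{-u}$,*

$$\|\hat x_{\hat k}-x_0\|^2\le\frac{1+\delta}{1-\delta}\,\min_kr_k .$$

*Proof.* Each of the variables $f_k,f_k'$ has the form $f(\xi)=q_A(\xi)+\langle b,\xi\rangle$. Associate with it the symmetric matrix $\tilde A$ of order $n+1$ for which

$$q_{\tilde A}(v,v_0)=q_A(v)+v_0\langle b,v\rangle/3 .$$

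If $|v_0|\le3$, this is at most $\max(f(v),f(-v))$. A standard normal variable exceeds $3$ in modulus with probability less than $0.003$. Hence the matrices $\tilde A$ satisfy the hypothesis of Theorem 2.2(ii), with bounds $\eta r_k$.

Next, the vector $(\xi,3)$ satisfies (3) with $C\kappa$ in place of $\kappa$. Indeed, for a symmetric matrix $\tilde S$ with diagonal blocks $S,a$ and off-diagonal block $e$,

$$q_{\tilde S}(\xi,3)=q_S(\xi)+6\langle e,\xi\rangle+8a ,$$

and it suffices to apply (3) to $S$ and to $ee^t$ at level $2L$.

Since $q_{\tilde A}(\xi,3)=f(\xi)$, Theorem 2.2(i) gives $\max(f_k,f'_k)\le\delta r_k$ for all $k$, with the stated probability. On this event $r_{\hat k}-r_{k^*}\le f'_{\hat k}\le\delta r_{\hat k}$, and $\|\hat x_{\hat k}-x_0\|^2\le(1+\delta)r_{\hat k}$. □

### 3.2. Regularization by projection

Let $X_m$, $m\in\mathcal M$, be a finite collection of subspaces of $\mathbb R^d$, with orthogonal projections $\Pi_m$. We assume that it contains $\{0\}$, whose penalty is zero. Put $R_m=\Pi_mT^+$. As in [18, Section 3.2], let $\hat m$ minimize

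$$-\|R_m\mathbf y\|^2+\operatorname{pen}(m),$$

with ties resolved in favour of $\{0\}$. The oracle inequality of interest is

$$\|\hat x_{\hat m}-x_0\|^2\le K\min_m\big(\|x_0-\Pi_mx_0\|^2+\operatorname{pen}(m)\big). \tag{10}$$

**Proposition 3.2.** *Let the penalty be nonnegative.*

*(i) Assume* **GN**. *If, for some finite $K$, inequality (10) holds at $x_0=0$ with probability at least $0.99$, then there is a calibration $\mathcal S$ such that*

$$\operatorname{pen}(m)\ge\sigma^2\big(\operatorname{Tr}A_m+c\,\Delta_{\mathcal S}(A_m)\big)\qquad\text{for all }m .$$

*(ii) Assume* **HW**, *and let the $X_m$ be spanned by subsets of one orthonormal basis, which may be unrelated to $T$. Suppose that, for some calibration $\mathcal S$, some $\theta>0$ and some $u\ge0$,*

$$\operatorname{pen}(m)\ge(1+\theta)\,\sigma^2\big(\operatorname{Tr}A_m+3\kappa(1+u)\Delta_{\mathcal S}(A_m)\big)\qquad\text{for all }m .$$

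*Then (10) holds for every $x_0$ with probability at least $1-4e^{-u}$, and $K$ depends only on $\theta$.*

*Proof.* (i) At $x_0=0$, inequality (10) forces $\hat x_{\hat m}=0$. The minimum of the criterion is then $\operatorname{pen}(\hat m)\ge0$, which gives (2). So the penalty is valid, and Theorem 2.2(ii) applies.

(ii) Identify each $m$ with a set of coordinates, and let subscripts denote restrictions. Put $x=x_0$, $\zeta=T^+\varepsilon$ and $z=x+\zeta$. By Theorem 2.2(i), with the stated probability, $\|\zeta_m\|^2\le\operatorname{pen}(m)/(1+\theta)$ for all $m$. The rest is the classical argument. By the definition of $\hat m$,

$$\|z_{m\setminus\hat m}\|^2+\operatorname{pen}(\hat m)\le\|z_{\hat m\setminus m}\|^2+\operatorname{pen}(m)\le\Big(1+\frac\theta2\Big)\|\zeta_{\hat m}\|^2+\Big(1+\frac2\theta\Big)\|x_{m^c}\|^2+\operatorname{pen}(m).$$

It follows that

$$\|z_{m\setminus\hat m}\|^2+\frac{\theta}{2+2\theta}\operatorname{pen}(\hat m)\le\Big(1+\frac2\theta\Big)\|x_{m^c}\|^2+\operatorname{pen}(m).$$

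On the other hand, the loss satisfies

$$\|\zeta_{\hat m}\|^2+\|x_{\hat m^c}\|^2\le\operatorname{pen}(\hat m)+\|x_{m^c}\|^2+2\|z_{m\setminus\hat m}\|^2+2\operatorname{pen}(m).$$

Combining the last two inequalities gives (10). □

## 4. Appendix

The first lemma produces the weights. It exploits the classical fact that the characteristic function of a nonnegative variable extends to a bounded analytic function on the upper half-plane. This is why one-sided information is enough. The final minimax step is Fernique's convexity argument, see [23, Chapter 3].

**Lemma 4.1.** *Let $Z_k$, $k\in\mathcal K$, be real random variables, and put $Y_k=\max_lZ_l-Z_k$. For every $a>0$ there is a probability vector $\mu$ such that*

$$\frac1\pi\int_0^\infty h_k(\mu,s)\,\frac{ds}{a^2+s^2}\le-\frac1a\log\mathbb Ee^{-aY_k}\qquad\text{for all }k .$$

*Proof.* Let $P_a(ds)=a\,ds/(\pi(a^2+s^2))$ be the Poisson measure of the point $ia$. Put

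$$J_k(\mu)=\frac12\int_{\mathbb R}h_k(\mu,s)\,P_a(ds),\qquad b_k=-\log\mathbb Ee^{-aY_k}\in[0,\infty).$$

Since $h_k$ is even in $s$, we must find $\mu$ with $J_k(\mu)\le b_k$ for all $k$.

First let $\mu$ have positive coordinates. Then $h_k(\mu,\cdot)$ is continuous, with values in $[0,\log(1/\mu_k)]$. Let $H_k$ be the analytic function on the upper half-plane whose real part is the Poisson integral of $h_k(\mu,\cdot)/2$ and which is real at $ia$. The function $O_k=e^{H_k}$ is bounded and analytic, and $O_k(ia)=e^{J_k(\mu)}$. Its boundary values satisfy $|O_k(s)|^2=e^{h_k(\mu,s)}$ almost everywhere.

Since $Y_k\ge0$, the random function

$$F(z)=\sum_k\mu_kO_k(z)e^{izY_k}$$

is bounded and analytic on the upper half-plane. It is therefore the Poisson integral of its boundary values [12, Chapters I and II], and

$$|F(ia)|^2\le\int|F(s)|^2P_a(ds).$$

Put $\phi_{kl}(s)=|\mathbb Ee^{is(Z_k-Z_l)}|$, which is symmetric in $k$ and $l$. As $Y_k-Y_l=Z_l-Z_k$, we have for almost every $s$

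$$\mathbb E|F(s)|^2\le\sum_{k,l}\mu_k\mu_l\,\phi_{kl}(s)\,\frac{|O_k(s)|^2+|O_l(s)|^2}2=\sum_k\mu_k|O_k(s)|^2e^{-h_k(\mu,s)}=1 .$$

Hence

$$\sum_k\mu_ke^{J_k(\mu)-b_k}=\mathbb EF(ia)\le1,$$

and Jensen's inequality gives

$$\sum_k\mu_k\big(J_k(\mu)-b_k\big)\le0. \tag{11}$$

For small $\epsilon>0$, let $\mathcal P_\epsilon$ be the set of probability vectors whose coordinates are all at least $\epsilon$. On $\mathcal P_\epsilon\times\mathcal P_\epsilon$, the function $\Psi(\mu,\nu)=\sum_k\nu_k(J_k(\mu)-b_k)$ is continuous, convex in $\mu$ and linear in $\nu$. The minimax theorem and (11) give

$$\min_\mu\max_\nu\Psi=\max_\nu\min_\mu\Psi\le\max_\nu\Psi(\nu,\nu)\le0 .$$

Let $\mu^\epsilon$ attain the minimum. Choose $\nu$ equal to $\epsilon$ outside the coordinate $k$. Since all $J_l$ and $b_l$ are nonnegative,

$$(1-|\mathcal K|\epsilon)\,J_k(\mu^\epsilon)\le b_k+\epsilon\sum_lb_l .$$

By Fatou's lemma, any limit point of $\mu^\epsilon$ as $\epsilon\to0$ has the required property. □

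The second lemma turns the weights into a decomposition. It is a matrix version of the truncation along chains used for Bernoulli processes in [6] and [23]. Ranks take the place of numbers of coordinates.

**Lemma 4.2.** *Let $A_k$ be symmetric matrices with $\|A_k\|_2\le25$. Suppose that (7) holds for the variables $Z_k=q_{A_k}(g)$ and some $\mu$. Then there are a Kraft system and decompositions satisfying (8).*

*Proof.* For a symmetric matrix $M$ with eigenvalues $\lambda_i$, and for $j\ge0$, put

$$\psi_j(M)=\sum_i\min(1,4^j\lambda_i^2)=\min_{M'}\big(\operatorname{rank}M'+4^j\|M-M'\|_2^2\big).$$

The second equality is the Eckart–Young theorem. The two expressions show that

$$\psi_{j+1}\le4\psi_j,\qquad\psi_j(M+M')\le2\psi_j(M)+2\psi_j(M'). \tag{12}$$

Diagonalizing $A_k-A_l$ gives

$$\big|\mathbb Ee^{is(Z_k-Z_l)}\big|=\det\big(I+4s^2(A_k-A_l)^2\big)^{-1/4}.$$

So $h_k(\mu,s)$ is nondecreasing in $s\ge0$. Also, since $\frac14\log(1+4x)\ge\frac13\min(1,x)$, the value of this modulus at $s=2^j$ is at most $e^{-\psi_j(A_k-A_l)/3}$.

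For $j\ge1$, put $N_j(k)=\lceil h_k(\mu,2^j)\rceil+j$. These integers increase with $j$. By (7) and monotonicity,

$$\sum_{j\ge1}2^{-j}N_j(k)\le C. \tag{13}$$

*Nets.* Suppose that $N_j(k)=N$, and let $E_k=\{l:\psi_j(A_k-A_l)\le6N\}$. Then $e^{-N}\le\mu(E_k)+e^{-2N}$, so that $\mu(E_k)\ge e^{-2N}$.

Among the indices $k$ with $N_j(k)=N$, choose a maximal subset whose matrices have pairwise differences with $\psi_j>24N$. By (12), the corresponding sets $E_k$ are disjoint. The subset therefore has at most $e^{2N}$ elements. By maximality, for each $k$ with $N_j(k)=N$ it contains a matrix $M_j(k)$ such that

$$\psi_j\big(A_k-M_j(k)\big)\le24N_j(k). \tag{14}$$

Put $M_0(k)=0$, and note that $\psi_0(A_k)\le625$.

*Truncation.* Let $D_j(k)=M_j(k)-M_{j-1}(k)$. By (12) and (14), $\psi_j(D_j(k))\le CN_j(k)$. Let $S_j(k)$ be obtained from $D_j(k)$ by setting to zero the eigenvalues of modulus greater than $2^{-j}$. Then

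$$\rho(S_j(k))\le2^{-j},\qquad\|S_j(k)\|_2^2\le C4^{-j}N_j(k),\qquad\operatorname{rank}\big(D_j(k)-S_j(k)\big)\le CN_j(k). \tag{15}$$

Fix $j$ and $N$, and let $k$ range over the indices with $N_j(k)=N$. This requires $j\le N$. The matrix $M_j(k)$ takes at most $e^{2N}$ values. Since $N_{j-1}(k)\le N$ for $j\ge2$, the matrix $M_{j-1}(k)$ takes at most $2e^{2N}$ values. So $S_j(k)$ takes at most $2e^{4N}$ values, and we give each of them the weight $6N$.

Since $\sum_N2Ne^{-2N}\le1$, the collection of all these matrices, over all $(j,N)$, is a Kraft system. By (15) and (13),

$$\sum_j\tau\big(S_j(k),6N_j(k)\big)\le C\sum_j2^{-j}N_j(k)\le C .$$

*The remainder.* Fix $k$ and omit it from the notation. The matrix $B=A-\sum_jS_j$ satisfies $\rho(B)\le26$. For every $j\ge1$,

$$B=\sum_{i\le j}(D_i-S_i)+(A-M_j)-\sum_{i>j}S_i .$$

The first term has rank at most $C\sum_{i\le j}N_i$. By (14), the second is the sum of a matrix of rank at most $24N_j$ and a matrix of norm at most $2^{-j}$. The third has norm at most $2^{-j}$.

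Hence the number $\nu_j$ of singular values of $B$ exceeding $2^{1-j}$ is at most $C\sum_{i\le j}N_i$. Using (13) once more,

$$\|B\|_1\le26\nu_1+\sum_{j\ge2}2^{2-j}\nu_j\le C\sum_i2^{-i}N_i\le C .$$

This completes the proof of (8). □

The matrices $B_k$ may be indefinite, so the set on which their quadratic forms are bounded above need not be convex. The last lemma shows that a bounded dilation of this set contains a Kraft set. Its second step uses an idea from [14]: an entropic martingale coupling with a Gaussian vector has uniformly log-concave conditional laws. We rely on two published results.

- **Brascamp–Lieb [10].** A probability density $e^{-\Phi}$ on $\mathbb R^n$, with $\Phi$ smooth and $\nabla^2\Phi\succeq I$, has covariance matrix $\preceq I$.
- **Talagrand [21], [23, Section 2.11].** Let $D\subset\mathbb R^n$ contain $0$. There are vectors $a_i$, $i\ge1$, with $\|a_i\|\sqrt{\log(i+1)}\le C\,\mathbb E\sup_{a\in D}\langle a,g\rangle$, such that $D$ lies in the closed convex hull of $0$ and the $a_i$.

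**Lemma 4.3.** *Let $B_k$, $k\in\mathcal K$, be symmetric, with $\|B_k\|_1\le1$ and $P(\max_kg^tB_kg\le1)\ge0.9$. Then there is a Kraft set $V$ such that $v^tB_kv\le C$ for all $v\in V$ and all $k$.*

*Proof.* Add the zero matrix to the family and put $f(v)=\max_kv^tB_kv$. This function is nonnegative, even and homogeneous of degree two.

*Step 1: $\mathbb Ef(g)\le21$.* Let $\chi$ be the indicator of $\{f>1\}$. For $0<r<1$, put

$$Q_r(v)=\mathbb E\chi\big(rv+\sqrt{1-r^2}\,g\big).$$

Suppose that $f(v)=v^tBv>6/r^2$, where $B$ belongs to the family. We have $P(v^tBg\ge0)\ge1/2$. Since $\mathbb E|g^tBg|\le\|B\|_1\le1$, we also have $P(g^tBg<-5)\le1/5$. Expanding the quadratic form gives $Q_r(v)\ge0.3$.

On the other hand, $\mathbb EQ_r(g)=\mathbb E\chi(g)\le0.1$. The even function $\chi$ has no Hermite component of degree one, so

$$\operatorname{Var}Q_r(g)\le r^4\operatorname{Var}\chi(g)\le0.1\,r^4 .$$

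Chebyshev's inequality gives $P(f(g)>6/r^2)\le2.5\,r^4$. In other words, $P(f(g)>t)\le90/t^2$ for $t>6$. Integrating gives the claim.

*Step 2: a convex majorant.* Let $v_1,v_2,\dots$ be dense in $\mathbb R^n$. Fix $N$ and put $\eta=1/\log(N+1)$. For slopes $\beta_1,\dots,\beta_N\in\mathbb R^n$, define

$$\ell_0=0,\qquad\ell_i(v)=f(v_i)+\langle\beta_i,v-v_i\rangle,\qquad\varphi_N=\eta\log\sum_{i=0}^Ne^{\ell_i/\eta}.$$

The function $\varphi_N$ is convex and nonnegative, and $\varphi_N(v_i)\ge f(v_i)$ for $i\le N$. Moreover,

$$\mathbb E\varphi_N(g)\ge\mathbb E\,\ell_i(g)_+\ge\|\beta_i\|\,\mathbb E(g_1-\|v_i\|)_+ .$$

So $\mathbb E\varphi_N(g)$ attains its minimum over the slopes. We fix a minimizer.

Put $p_i=e^{(\ell_i-\varphi_N)/\eta}$, so that $\sum_{i=0}^Np_i=1$. The vanishing of the gradient in $\beta_i$ reads

$$\mathbb E\big[p_i(g)(g-v_i)\big]=0,\qquad 1\le i\le N.$$

Let $\alpha_i=\mathbb Ep_i(g)$, and let $\nu_i$ be the law with density $p_i/\alpha_i$ with respect to the standard Gaussian measure. It has mean $v_i$. Since $\log p_i$ is concave, the Brascamp–Lieb inequality shows that its covariance satisfies $0\preceq\Sigma_i\preceq I$. Choosing $B$ in the family with $f(v_i)=v_i^tBv_i$, we obtain

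$$f(v_i)=\int v^tBv\,d\nu_i-\operatorname{Tr}(B\Sigma_i)\le\int f\,d\nu_i+1 .$$

By the choice of $\eta$,

$$\varphi_N=\sum_ip_i\ell_i+\eta\sum_ip_i\log(1/p_i)\le\sum_ip_i\ell_i+1 .$$

Taking expectations,

$$\mathbb E\varphi_N(g)\le\sum_{i\ge1}\alpha_if(v_i)+1\le\mathbb Ef(g)+2\le23 .$$

The value of a convex function at a point is at most its average over the unit ball centered there. The functions $\varphi_N$ are therefore uniformly bounded on bounded sets, and a subsequence converges pointwise to a finite convex function $\varphi$. By continuity, $\varphi\ge f$ everywhere. By Fatou's lemma, $\mathbb E\varphi(g)\le23$.

*Step 3: the Kraft set.* The set

$$V_0=\{v:\ \varphi(v)+\varphi(-v)\le92\}$$

is closed, convex and symmetric. It has Gaussian measure at least $1/2$, and $f\le46$ on it.

Let $D$ be its polar. The seminorm $\sup_{a\in D}\langle a,g\rangle$ has median at most $1$, hence mean at most $C$. Take the vectors $a_i$ given by Talagrand's theorem and discard those that vanish. Put $w_i=a_i/\|a_i\|$ and $L_i'=2\log(i+1)$. These define a Kraft set $V$.

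If $v\in V$, then $|\langle a_i,v\rangle|\le C$ for all $i$, and so $v\in CV_0$ by the bipolar theorem. By homogeneity, $f(v)\le46C^2$. □
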